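# Conservative Surrogate Modeling Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model that stochastically dominates a response overestimates a whole family of risk measures. We ask how the accuracy lost to this constraint depends on the number of inputs, when the response is bounded and the constraint is imposed on its exact distribution. For inputs with a density, and any linear space satisfying a Jackson inequality, we bound the error under second-order dominance by the least-squares error, a second-order measure of smoothness and an explicit remainder. The constant is absolute and there are no logarithms.

For 1-Lipschitz responses with values in $[0,1]$ and $D\ge2$ standard normal inputs, polynomial chaos expansions of degree $n$ therefore attain the optimal error $O(n^{-1/2})$ uniformly in $D$. Under first-order dominance they attain $O(n^{-1/3}\log^{5/6}n)$, also uniformly in $D$. The nonconvexity of the constraints is essential. For large $D$ and $n\le D^{3/2}/36$, there is such a response for which every convex restriction that admits the true model has error at least $1/2$.

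**Keywords:** Uncertainty quantification, risk, stochastic dominance, polynomial chaos, Jackson inequality, high dimensions

## 1 Introduction

Reliability studies often involve many uncertain inputs. Consider a structure whose load is a random field, represented by $D$ independent standard normal variables $X$, and whose normalized displacement is $Y=f(X)$. Refining the representation increases $D$. This does not raise the degree that a polynomial chaos expansion (PCE) needs: if $f$ is 1-Lipschitz, then its least-squares approximation of degree $n$ has root-mean-squared error at most $n^{-1/2}$ (see, e.g., [1]). At a fixed accuracy, the number of terms $\binom{D+n}{n}$ is thus polynomial in $D$.

A least-squares surrogate can, however, understate risk. Safety margins are a common remedy [2, 3]; see [4] for a review. Jakeman, Kouri and Huerta [5] instead add stochastic dominance constraints [6] to the regression problem, which makes the surrogate conservative for many risk measures at once. Their Proposition 4.1 enforces dominance on a compact set $S$ of thresholds and bounds the extra error by the uniform least-squares error on $f^{-1}(S)$. In high dimensions this uniform error need not be small. We therefore ask: *does conservativeness bring back the curse of dimensionality?*

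The simplest way to dominate $f$ is to exceed it at every point. Such one-sided approximation is classical in one variable [7] and is studied in learning theory under the name of sandwiching [8, 9]. The bounds of [9] depend on the intrinsic dimension of the target. The closest dimension-free result that we know is due to Lee, Mehrotra and Zampetakis [10]. They approximate indicator functions in the Gaussian $L^1$ norm by nonnegative polynomials. Nonnegativity is necessary for first-order dominance of a nonnegative response, but it does not control the probability of exceeding a positive threshold.

This paper contributes the following results, all for bounded responses.

- **An error bound under second-order dominance.** It holds for any input density and any linear surrogate space with a Jackson inequality, enforces all thresholds, and has an absolute constant. For Lipschitz functions of two or more normal inputs, it gives the optimal PCE rate.
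- **Dimension-free rates under first-order dominance**, for Lipschitz functions of normal inputs. In the mean-square norm with all thresholds enforced, our upper and lower bounds do not match.
- **Two lower bounds for normal inputs.** The first shows that every convex restriction of the constraint that admits the true model suffers from the curse of dimensionality. The second shows that the constrained error of an individual response is not bounded by a fixed multiple of its least-squares error.

Section 2 fixes notation. Sections 3 and 4 treat second- and first-order dominance, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Conservative Approximation

Throughout, $X\in\mathbb R^D$ has a density, and we identify a function $g$ with the random variable $g(X)$. We write $\|g\|_p=\mathbb E[|g|^p]^{1/p}$, $\|g\|=\|g\|_2$, $\operatorname{osc}g=\sup g-\inf g$ and $y_+=\max\{0,y\}$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

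### 2.1 Stochastic Dominance

Following [5], we define first-order (FSD) and second-order (SSD) stochastic dominance by

$$v\succeq_{(1)}f\iff \mathbb P(v>y)\ge\mathbb P(f>y)\quad\forall\,y\in\mathbb R,$$

$$v\succeq_{\rm icx}f\iff \mathbb E[(v-y)_+]\ge\mathbb E[(f-y)_+]\quad\forall\,y\in\mathbb R.$$

FSD implies SSD. An FSD surrogate never underestimates a probability of failure. An SSD surrogate never underestimates a lower semicontinuous, law-invariant convex risk measure [5, Sect. 2.4]. For the average value-at-risk, SSD and the Cauchy–Schwarz inequality give

$$0\le \mathrm{AVaR}_p[v]-\mathrm{AVaR}_p[f]\le\frac{\|v-f\|}{\sqrt{1-p}}\qquad\forall\,p\in(0,1).$$

For a closed subspace $V\subset L^2$, let $e_0(f,V)=\inf_{v\in V}\|v-f\|$. We define $e_{\rm FSD}(f,V)$ and $e_{\rm SSD}(f,V)$ by restricting this infimum to $v\succeq_{(1)}f$ and $v\succeq_{\rm icx}f$, respectively. These are the optimal root-mean-squared errors in problems (14) and (15) of [5].

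### 2.2 Jackson Inequalities

We say that $V$ satisfies a Jackson inequality with resolution $\delta>0$ if

$$e_0(g,V)\le\delta\|\nabla g\|\qquad\text{for all bounded Lipschitz } g. \tag{1}$$

Let $\mathcal P_n$ denote the polynomials of total degree at most $n$, where $n\ge1$. Suppose the inputs are independent and each is standard normal or uniform on $[-1,1]$. The orthonormal Hermite–Legendre coefficients of $g$ then satisfy $\sum_\lambda|\lambda|\hat g_\lambda^2\le\|\nabla g\|^2$. Hence $\mathcal P_n$ satisfies (1) with $\delta=n^{-1/2}$.

We measure second-order smoothness by

$$\|Lg\|:=\sup\{\mathbb E[\nabla g\cdot\nabla u]\;:\;u\text{ bounded and Lipschitz},\ \|u\|\le1\}\in[0,\infty].$$

For standard normal inputs, let $f_{[j]}$ be the Hermite component of $f$ of degree $j$. Then $L$ is the Ornstein–Uhlenbeck operator $Lf=\sum_j jf_{[j]}$, and the modulus of smoothness of order $r$ is

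$$\omega_r(f,n):=\Big(\sum_{j}\min\{1,j/n\}^r\,\|f_{[j]}\|^2\Big)^{1/2}\ \ge\ e_0(f,\mathcal P_n).$$

Finally, $\mathcal F_D$ denotes the class of 1-Lipschitz functions $f:\mathbb R^D\to[0,1]$.

## 3 Surrogate Models Using Second-Order Dominance

In this section, we show that an unconstrained Jackson inequality implies a conservative one. We then apply the result to PCEs and to dimension reduction.

### 3.1 General Linear Surrogate Models

**Theorem 3.1.** *Suppose $X$ has a density and $V$ satisfies (1). For $1\le k\le D$, let $\eta_k$ be the supremum of the probability that $(X_1,\dots,X_k)$ lies in an axis-parallel cube of side $4000k\delta$. Then, for every bounded measurable $f$ and every bounded Lipschitz $g$,*

$$e_{\rm SSD}(f,V)\le C\Big(e_0(f,V)+\|f-g\|+\min\{\delta\|\nabla g\|,\ \delta^2\|Lg\|\}+\sqrt{\eta_k}\,\operatorname{osc}f\Big), \tag{2}$$

*where $C$ is an absolute constant.*

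The response may be discontinuous, and its distribution may have atoms. The space $V$ need not have a local basis or any uniform approximation property.

The proof, in Appendix A, orders the input space along a nested family of sets $A_l$. These sets follow the superlevel sets of $g$, except where those are too thin for $V$ to resolve. We redistribute the values of $f$ in this order and round them up to obtain a function $F$. The surrogate is then required to satisfy the finitely many linear constraints $\mathbb E[(v-F)\mathbb 1_{A_l}]\ge0$. It reproduces the extreme outcomes of $f$, but possibly at different inputs.

The last term of (2) cannot be dropped. Let $X$ be uniform on $[0,1]^D$, and let $V$ consist of piecewise constants on a grid of side $h$, so that $\delta=h/\pi$. If $f$ is the indicator of an arbitrarily small ball, then a dominating $v\in V$ must reach $1$ on some cell, so $\|v\|\ge h^{D/2}$. For fixed $D$, this is the order of $\sqrt{\eta_D}$.

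### 3.2 Polynomial Chaos Expansions

**Corollary 3.2.** *Let the inputs be independent, each standard normal or uniform on $[-1,1]$.*

*(a) If $D\ge2$ and $f$ is bounded and Lipschitz, then*

$$e_{\rm SSD}(f,\mathcal P_n)\le C\,\frac{\|\nabla f\|+\operatorname{osc}f}{\sqrt n}.$$

*(b) If the inputs are all normal and $f$ is bounded and measurable, then for $1\le k\le D$,*

$$e_{\rm SSD}(f,\mathcal P_n)\le C\Big(\omega_2(f,n)+\big(2000k/\sqrt n\big)^{k/2}\operatorname{osc}f\Big). \tag{3}$$

*(c) If the inputs are all normal and $D\ge2$, then*

$$\frac c{\sqrt n}\le\sup_{f\in\mathcal F_D}e_0(f,\mathcal P_n)\le\sup_{f\in\mathcal F_D}e_{\rm SSD}(f,\mathcal P_n)\le\frac C{\sqrt n}.$$

For $D\ge4$ and $0<s\le2$, taking $k=4$ in (3) gives the bound $Cn^{-s/2}(\|L^{s/2}f\|+\operatorname{osc}f)$. This is the least-squares rate for Sobolev smoothness $s$.

### 3.3 Dimension Reduction

The wing-weight example in [5] builds conservative surrogates on an active subspace [11]. Theorem 3.1 gives an error bound for this strategy when $X$ is standard normal and $f$ is bounded and Lipschitz.

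Rotate the inputs so that $\mathbb E[\nabla f\nabla f^\top]$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_D$. Let $V$ consist of the polynomials of degree at most $n$ in the first $m$ coordinates. The Hermite expansion gives

$$e_0(g,V)^2\le n^{-1}\sum_{i\le m}\|\partial_ig\|^2+\sum_{i>m}\|\partial_ig\|^2.$$

After the first $m$ coordinates are multiplied by $\sqrt n$, this is (1) with $\delta=1$. Taking $g=f$ in (2), we obtain for $1\le k\le m$

$$e_{\rm SSD}(f,V)\le C\Big(\sum_{i>m}\lambda_i+\frac1n\sum_{i\le m}\lambda_i\Big)^{1/2}+C\big(2000k/\sqrt n\big)^{k/2}\operatorname{osc}f.$$

## 4 Surrogate Models Using First-Order Dominance

FSD also constrains the lower tail, since a surrogate for a nonnegative response must itself be nonnegative. For this reason, Theorem 3.1 has no FSD analogue. To see this, take normal inputs and perturb each nonconstant Hermite basis function of $\mathcal P_n$ by a function that is small in $L^2$ and essentially unbounded above and below. Give the perturbations disjoint bounded supports. By the Gaussian Poincaré inequality, the new space satisfies (1) with nearly the same $\delta$, yet its only nonnegative members are constants.

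Polynomials avoid this obstruction because they can be squared.

**Theorem 4.1.** *Let $X$ be standard normal, $D\ge1$, $f\in\mathcal F_D$ and $n\ge2$. The following hold with an absolute constant $C$.*

*(a) $e_{\rm FSD}(f,\mathcal P_n)\le Cn^{-1/3}(\log n)^{5/6}$.*

*(b) Some $v\in\mathcal P_n$ satisfies $v\succeq_{(1)}f$ and $\|v-f\|_1\le Cn^{-1/2}\log n$.*

*(c) Some $v\in\mathcal P_n$ satisfies $\|v-f\|\le Cn^{-1/2}\log n$, and $\mathbb P(v>y)\ge\mathbb P(f>y)$ at every threshold with $\mathbb P(f>y)\le1-2n^{-3}$.*

Part (c) includes arbitrarily rare failures, and by Corollary 3.2(c) it is optimal up to the logarithm. The loss in (a) comes only from thresholds at which failure is nearly certain. We do not know whether the exponent $1/3$ is optimal. It arises from the $L^4$ estimate (8) in Appendix B. By a counterexample of Heilman and Ivanisvili [12], the power $3/2$ in that estimate cannot be replaced by $1$.

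## 5 Analytical Examples

We now give two examples that mark the limits of these results. Both use standard normal inputs, and both are proved in Appendix C.

### 5.1 A Response That Defeats Convex Reformulations

Two difficulties are noted in [5]. The dominance constraints are nonconvex, and a stricter substitute may exclude the true model. One might hope for a substitute that is convex, conservative and satisfied by $f$. The constraint $v\ge f$ is an example, as is the weaker family $\mathbb E[(v-f)\mathbb 1_{\{f>y\}}]\ge0$, $y\in\mathbb R$. No substitute of this kind has a dimension-free rate.

**Proposition 5.1.** *Let $X$ be standard normal, $D\ge1296$ and $1\le n\le D^{3/2}/36$. There exists $f\in\mathcal F_D$ with the following property. If $\mathcal C\subset L^2$ is convex, contains $f$, and contains only functions $v\succeq_{\rm icx}f$, then*

$$\|v-f\|\ge\tfrac12\qquad\forall\,v\in\mathcal C\cap\mathcal P_n.$$

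*Moreover, the least-squares approximation of $f$ from $\mathcal P_n$ has uniform error at least $2/3$ on $f^{-1}(\{1\})$.*

To guarantee an error below $1/2$ on $\mathcal F_D$, such a convex formulation therefore needs a total-degree expansion with at least $2^D$ terms. The original constraints reach any fixed accuracy with polynomially many terms. The last assertion shows that the bound in [5, Prop. 4.1] cannot detect this difference.

### 5.2 A Narrow Ridge

The next example shows that the smoothness term in (3) cannot be replaced by the least-squares error.

**Proposition 5.2.** *Let $X$ be standard normal and $r>5/2$. Set $w=n^{-r/5}$ and*

$$f_n(x)=e^{-x_1^2/2}+w^2\,\mathbb 1_{\{|x_1|\le w\}}.$$

*For every $D$ and all sufficiently large $n$, with constants depending only on $r$,*

$$\omega_r(f_n,n)\le Cn^{-r/2}\qquad\text{and}\qquad e_{\rm SSD}(f_n,\mathcal P_n)\ge c\,n^{-2r/5-1/4}.$$

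The ratio of these two bounds grows like $n^{r/10-1/4}$. For fixed $k$ with $2r\le k\le D$, the remainder in (3) is $O(n^{-r/2})$. Consequently, (3) holds with the second-order modulus and fails with the third-order modulus.

## 6 Conclusions

For bounded Lipschitz responses of two or more normal inputs, stochastic dominance does not make the required PCE degree grow with the dimension. SSD costs only an absolute constant in the worst-case error, as a consequence of a bound that applies to every linear space with a Jackson inequality. Convex restrictions that admit the true model lose this property.

Our results concern the exact distribution, so they do not account for finite training data or for the cost of global optimization. The constants are large and have not been optimized. Two questions remain open here. The first is the optimal dimension-free exponent for FSD in $L^2$, which lies between $1/3$ and $1/2$. The second is whether SSD preserves the least-squares rate, uniformly in $D$, on Sobolev classes of order greater than two.

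## Appendix A Proofs of Theorem 3.1 and Corollary 3.2

Since $X$ has a density, the gradient of a Lipschitz function exists almost surely and vanishes almost surely on each of its level sets. Put $\kappa=10^{-6}$.

We call a set $A$ *$(a,b)$-thick* if there is a Lipschitz *witness* $\varphi:\mathbb R^D\to[0,1]$ that vanishes outside $A$ and satisfies

$$\mathbb P(\varphi=1)\ge a\,\mathbb P(A),\qquad\delta^2\|\nabla\varphi\|^2\le b\,\mathbb P(A).$$

The use of level sets in the first and third lemmas is modeled on Maz'ya's truncation method for capacitary inequalities [13].

**Lemma A.1.** *Let $g$ be bounded and Lipschitz, and let $\epsilon>0$. There is a function $g_0$ with finitely many values such that every set $\{g_0\ge z\}$ is $(1/2,\kappa)$-thick and*

$$\|g-g_0\|\le C\min\{\delta\|\nabla g\|,\ \delta^2\|Lg\|\}+\epsilon.$$

*Proof.* Fix $\tau\in(0,1)$ and set $y_0=\inf g-\tau$. Given $y_j$ with $G_j:=\mathbb P(g>y_j)>0$, let $\ell_j$ be the smallest $\ell\ge\tau$ such that

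$$\delta^2\,\mathbb E\big[|\nabla g|^2\mathbb 1_{\{y_j<g<y_j+\ell\}}\big]\le\kappa\ell^2G_j,$$

and put $y_{j+1}=y_j+\ell_j$. The minimum exists because the left side is bounded and nondecreasing in $\ell$, while the right side is continuous and unbounded.

Stop at the first $m$ with $G_m=0$, and set $G_{m+1}=0$. Then $m\le2+\operatorname{osc}g/\tau$. For $j<m$, let $\varphi_j=\min\{1,(g-y_j)_+/\ell_j\}$. We have

$$\delta^2\|\nabla\varphi_j\|^2\le\kappa G_j,\qquad \ell_j^2G_j\le\kappa^{-1}\delta^2\ell_j^2\|\nabla\varphi_j\|^2+\tau^2. \tag{4}$$

The first inequality is the defining property of $\ell_j$. The second is trivial if $\ell_j=\tau$, and otherwise follows from minimality by letting $\ell\uparrow\ell_j$.

Let $B=\{j<m:G_{j+2}<G_j/2\}$. If $j<m$, $j\notin B$ and $y\in[y_j,y_{j+1}]$, then $\{g>y\}$ is $(1/2,\kappa)$-thick with witness $\varphi_{j+1}$. Indeed,

$$\mathbb P(\varphi_{j+1}=1)\ge G_{j+2}\ge\tfrac12\mathbb P(g>y)\qquad\text{and}\qquad G_{j+1}\le\mathbb P(g>y).$$

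The set $\{g>y_0\}=\mathbb R^D$ and the empty set are also thick, with witnesses $1$ and $0$.

Let $Z$ consist of $y_0$ together with a finite subdivision of each $[y_j,y_{j+1}]$, $j\notin B$, that has mesh at most $\tau$ and includes both endpoints. Let $g_0(x)$ be the largest point of $Z$ strictly below $g(x)$. Then $\{g_0\ge z\}=\{g>z\}$ for $z\in Z$, so all superlevel sets of $g_0$ are thick. Each maximal run of consecutive intervals indexed by $B$ starts at a point of $Z$. Hence, almost surely,

$$0<g-g_0\le u+\tau,\qquad u:=\sum_{j\in B}\ell_j\varphi_j.$$

It remains to bound $u$. Enumerate $B$ as $j_1<j_2<\cdots$. Since $G_{j_{p+2}}\le G_{j_p}/2$,

$$\mathbb E[\varphi_{j_p}\varphi_{j_q}]\le\min\{G_{j_p},G_{j_q}\}\le2^{(1-|p-q|)/4}\sqrt{G_{j_p}G_{j_q}}.$$

We also have $\sum_{i\in\mathbb Z}2^{(1-|i|)/4}<14$, and the gradients $\nabla\varphi_j$ are carried by disjoint sets. Thus (4) gives

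$$\|u\|^2\le14\sum_{j\in B}\ell_j^2G_j\le14\kappa^{-1}\delta^2\|\nabla u\|^2+14m\tau^2.$$

Almost surely, $\nabla u$ equals either $\nabla g$ or $0$. Therefore

$$\|\nabla u\|^2=\mathbb E[\nabla u\cdot\nabla g]\le\min\{\|\nabla g\|^2,\ \|u\|\,\|Lg\|\}.$$

Together these yield $\|u\|\le C\min\{\delta\|\nabla g\|,\delta^2\|Lg\|\}+\tau\sqrt{14m}$. Since $m\tau^2\to0$ as $\tau\to0$, the lemma follows. □

The next lemma subdivides the layers of $g_0$ while keeping the sets thick.

**Lemma A.2.** *There is a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_N=\mathbb R^D$ of $(1/10,33\kappa)$-thick sets that includes every set $\{g_0\ge z\}$ and satisfies $\mathbb P(A_l\setminus A_{l-1})\le\eta_k$ for all $l$.*

*Proof.* It suffices to interpolate between consecutive superlevel sets $E'\subset E$, with witnesses $\varphi'$ and $\varphi$.

Tile $\mathbb R^k$ by a grid of cubes of side $4000k\delta$. Let $\Gamma$ be the union of their boundaries, and set

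$$\chi(x)=\min\Big\{1,\ \frac{\operatorname{dist}((x_1,\dots,x_k),\Gamma)}{1000\,\delta}\Big\},$$

so that $\delta^2|\nabla\chi|^2\le\kappa$. Under a uniformly random translation of the grid, a given $x$ has $\chi(x)=1$ with probability $(1-\frac1{2k})^k\ge\frac12$. We may therefore fix a translation for which $\psi=\varphi\chi$ satisfies

$$\mathbb P(\psi=1)\ge\tfrac14\mathbb P(E),\qquad\delta^2\|\nabla\psi\|^2\le4\kappa\,\mathbb P(E). \tag{5}$$

Call the product of a cube with $\mathbb R^{D-k}$ a cell. Merging all but finitely many cells into one, we obtain a finite partition into cells of probability at most $\eta_k$. For any union $S$ of cells, $\psi\mathbb 1_S$ is Lipschitz because $\psi$ vanishes on the cell boundaries. The score

$$\sigma(S)=\mathbb P(\psi\mathbb 1_S=1)-\frac{\delta^2}{32\kappa}\|\nabla(\psi\mathbb 1_S)\|^2-\frac18\mathbb P(E\cap S)$$

is additive over cells, and $\sigma(\mathbb R^D)\ge0$ by (5).

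List the cells with nonnegative scores first. The partial sums then increase and afterwards decrease to $\sigma(\mathbb R^D)$, so every initial union $S$ has $\sigma(S)\ge0$. Since $\{\psi\mathbb 1_S=1\}\subset E\cap S$, this implies

$$\mathbb P(\psi\mathbb 1_S=1)\ge\tfrac18\mathbb P(E\cap S),\qquad\delta^2\|\nabla(\psi\mathbb 1_S)\|^2\le32\kappa\,\mathbb P(E\cap S).$$

The sets $A=E'\cup(E\cap S)$ increase from $E'$ to $E$ in steps of probability at most $\eta_k$. The function $\zeta=\max\{\varphi',\psi\mathbb 1_S\}$ is a witness for $A$, because $\mathbb P(A)\le(2+8)\,\mathbb P(\zeta=1)$ and $\delta^2\|\nabla\zeta\|^2\le(1+32)\kappa\,\mathbb P(A)$. □

**Lemma A.3.** *For such a chain and any $F\in L^2$, there is $v\in V$ with $\|v-F\|\le81\,e_0(F,V)$ and $\mathbb E[(v-F)\mathbb 1_{A_l}]\ge0$ for all $l$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$. We first show that

$$\|\Pi w\|\ge\tfrac1{80}\|w\|\qquad\text{whenever } w=\sum_la_l\mathbb 1_{A_l},\quad a_l\ge0. \tag{6}$$

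Fix one witness for each member of the chain. For $i\in\mathbb Z$, the set $U_i=\{w>2^i\}$ is a member; let $\zeta_i$ be its witness. The function $\Phi=\sup_i2^i\zeta_i$ reduces to a finite maximum, so it is bounded and Lipschitz. Pointwise,

$$0\le\Phi\le w,\qquad \tfrac13w^2\le\sum_i4^i\mathbb 1_{U_i}\le\tfrac43w^2,\qquad\Phi^2\ge\tfrac34\sum_i4^i\mathbb 1_{\{\zeta_i=1\}}.$$

Thickness then gives

$$\mathbb E[w\Phi]\ge\|\Phi\|^2\ge\tfrac1{40}\|w\|^2,\qquad\delta^2\|\nabla\Phi\|^2\le\sum_i4^i\delta^2\|\nabla\zeta_i\|^2\le44\kappa\|w\|^2.$$

Applying (1) to $\Phi$, we find

$$\tfrac1{40}\|w\|^2\le\mathbb E[\Phi\,\Pi w]+\mathbb E[w(\Phi-\Pi\Phi)]\le\|w\|\,\|\Pi w\|+\sqrt{44\kappa}\,\|w\|^2.$$

Since $\sqrt{44\kappa}<1/80$, this proves (6).

Now let $R=F-\Pi F$. As $z$ ranges over the closed ball of radius $80\|R\|$ in $V$, the vectors $(\mathbb E[(z-R)\mathbb 1_{A_l}])_{l=1}^N$ form a compact convex set. Suppose that this set misses the nonnegative orthant. Strict separation then produces a $w$ as in (6) with

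$$80\|R\|\,\|\Pi w\|<\mathbb E[Rw]\le\|R\|\,\|w\|,$$

which contradicts (6). Hence some $z$ gives a nonnegative vector, and $v=\Pi F+z$ has the required properties. □

*Proof of Theorem 3.1.* Take $g_0$ and the chain from Lemmas A.1 and A.2, and ignore layers of probability zero. For a bounded function $h$, let $h^*$ be its nonincreasing right-continuous rearrangement on $[0,1)$. Define

$$F=f^*(\mathbb P(A_{l-1}))\quad\text{on }A_l\setminus A_{l-1}.$$

Then $F^*\ge f^*$, so $F\succeq_{(1)}f$.

On the interval $[\mathbb P(A_{l-1}),\mathbb P(A_l))$, which has length at most $\eta_k$, the difference $F^*-f^*$ is at most the oscillation of $f^*$ there. These oscillations sum to at most $\operatorname{osc}f$. Hence $\|F^*-f^*\|\le\sqrt{\eta_k}\operatorname{osc}f$, with the norm taken in $L^2(0,1)$.

Both $F$ and $g_0$ are constant on each layer and nonincreasing in $l$, so $\|F-g_0\|=\|F^*-g_0^*\|$. The Hardy–Littlewood inequality gives $\|f^*-g_0^*\|\le\|f-g_0\|$. Consequently,

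$$\|F-f\|\le2\|f-g_0\|+\sqrt{\eta_k}\operatorname{osc}f.$$

Let $v$ be given by Lemma A.3. Up to null sets, each $\{F>y\}$ belongs to the chain, so

$$\mathbb E[(v-y)_+]\ge\mathbb E[(v-y)\mathbb 1_{\{F>y\}}]\ge\mathbb E[(F-y)_+]\ge\mathbb E[(f-y)_+].$$

Thus $v\succeq_{\rm icx}f$, and $\|v-f\|\le81\,e_0(f,V)+82\|F-f\|$. Inserting the bound of Lemma A.1 and letting $\epsilon\to0$ proves (2). □

*Proof of Corollary 3.2.* The marginal densities are at most $1/2$, so $\eta_k\le(2000k/\sqrt n)^k$. Part (a) follows from (1) and (2) with $g=f$ and $k=2$.

For (b), we use the Ornstein–Uhlenbeck semigroup

$$P_tf(x)=\mathbb E\big[f(e^{-t}x+\sqrt{1-e^{-2t}}\,X)\big]=\sum_je^{-jt}f_{[j]}(x).$$

The function $g=P_{1/n}f$ is bounded and Lipschitz. Each of $e_0(f,\mathcal P_n)$, $\|f-g\|$ and $\|Lg\|/n$ is at most $\omega_2(f,n)$, so (2) gives (3).

For (c), only the lower bound remains. Let $a=2\sqrt n$ and $f=(1+\cos ax_1)/a\in\mathcal F_D$. The degree-$j$ component of $\cos ax_1$ has squared norm at most $e^{-a^2}a^{2j}/j!$. By Chebyshev's inequality for a Poisson variable of mean $4n$, the sum of these over $j\le n$ is at most $4/9$. Since $\|\cos ax_1\|^2\ge1/2$, we obtain $e_0(f,\mathcal P_n)^2\ge1/(72n)$. □

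## Appendix B Proof of Theorem 4.1

We may assume that $n$ exceeds an absolute constant, since $v=1$ handles the remaining cases. Set $\alpha=n^{-3}$ and $\beta=n^{-5}/2$.

The upper tail will be supplied by the polynomial

$$q(x)=\Big(\frac{x_1^2}{2eJ}\Big)^{J},\qquad J=\lceil\log n\rceil.$$

It is nonnegative and belongs to $\mathcal P_n$. Since $(4J-1)!!\le(2J)^{2J}$, we have $\|q\|\le1/n$. The normal tail estimate gives $\mathbb P(q\ge1)\ge c\,n^{-e}/\sqrt{\log n}\ge2\alpha$.

**Lemma B.1.** *Let $h\in\mathcal F_D$ and suppose $\mathbb P(u<h)\le\beta$. Then $v=u+1/n+q$ satisfies $\mathbb P(v>y)\ge\mathbb P(h>y)$ whenever $\mathbb P(h\le y)\ge2\alpha$.*

*Proof.* We may assume $y<1$. If $\mathbb P(h>y)\le\alpha$, the claim holds because $v>y$ on $\{q\ge1,\ u\ge h\}$, an event of probability at least $2\alpha-\beta\ge\alpha$.

Suppose $\mathbb P(h>y)>\alpha$, and let $\pi=\mathbb P(y-1/n<h\le y)$. Since $\mathbb P(v>y)\ge\mathbb P(h>y)+\pi-\beta$, it suffices to show $\pi\ge\beta$.

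If $\mathbb P(h\le y-1/n)<\alpha$, then $\pi>\alpha\ge\beta$. Otherwise, $\min\{1,(nh-ny+1)_+\}$ takes each of the values $0$ and $1$ with probability at least $\alpha$, so its variance is at least $\alpha/2$. The Gaussian Poincaré inequality bounds this variance by $n^2\pi$. Hence $\pi\ge\beta$. □

We need two known estimates for $P_t$. The first states that every 1-Lipschitz $h$ satisfies

$$\|h-P_th\|\le\sqrt{2t},\qquad\mathbb P(h-P_th>s)\le e^{-s^2/(4t)}\quad(s>0). \tag{7}$$

This follows from the Maurey–Pisier rotation argument [14]. By approximation, we may take $h$ smooth. Let $X'$ be an independent copy of $X$, put $X_a=X\cos a+X'\sin a$, and let $\vartheta=\arccos e^{-t}\le\sqrt{2t}$. Then

$$h(X)-h(X_\vartheta)=-\int_0^\vartheta\nabla h(X_a)\cdot\dot X_a\,da,$$

where $\dot X_a$ is standard normal and independent of $X_a$. Applying Jensen's inequality in $X'$ and in $a$ gives $\mathbb E[e^{\lambda(h-P_th)}]\le e^{\lambda^2t}$ for all real $\lambda$. This implies (7).

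The second estimate states that, for $\phi\in L^4$,

$$\inf_{p\in\mathcal P_m}\|P_t\phi-p\|_4\le\exp\big(-2m\tanh^{3/2}(t/2)\big)\|\phi\|_4. \tag{8}$$

It is the Gaussian, dual form of a bound of Eskenazis and Ivanisvili [15], whose argument we recall. By Weissler's theorem [16], the map $T_z\phi=\sum_jz^j\phi_{[j]}$ is a contraction on complex $L^4$ whenever $z$ lies in the lens $|z\pm i/\sqrt3|\le2/\sqrt3$.

By density, we may take $\phi$ to be a polynomial. Let $\xi$ lie in the unit ball of $L^{4/3}$ and annihilate $\mathcal P_m$. The function $z\mapsto\mathbb E[\xi\,T_z\phi]$ is bounded by $\|\phi\|_4$ on the lens and vanishes to order at least $m+1$ at $0$. With $\rho(z)=((1-z)/(1+z))^{3/2}$, the map $(1-\rho)/(1+\rho)$ sends the interior of the lens conformally onto the unit disk and fixes $0$. The Schwarz lemma at $z=e^{-t}$ and the inequality $(1-\rho)/(1+\rho)\le e^{-2\rho}$ bound $|\mathbb E[\xi\,P_t\phi]|$ by the right side of (8). Taking the supremum over $\xi$ proves (8).

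*Proof of Theorem 4.1.* For a given $t$, write $\sigma=\sqrt{24\,t\log n}$. At $s=\sigma$, the tail bound in (7) equals $n^{-6}$.

We begin with (c). Take $t=4\log n/n$ and let $p$ be the projection of $P_tf$ onto $\mathcal P_n$, so that $\|p-P_tf\|\le n^{-4}$. By (7) and Chebyshev's inequality, $u=p+\sigma+1/n$ satisfies $\mathbb P(u<f)\le2n^{-6}\le\beta$. Lemma B.1 gives the required dominance, and $\|v-f\|\le C\sigma$.

For (a) and (b), we preserve nonnegativity by squaring, as in [10]. Let $y_*$ be the smallest $y$ with $\mathbb P(f\le y)\ge2\alpha$, and put $h=(f-y_*)_+\in\mathcal F_D$. Then

$$y_*+h\ge f,\qquad\|y_*+h-f\|\le\sqrt{2\alpha},\qquad\mathbb P(h=0)\ge2\alpha.$$

Set $w=P_t\sqrt h$, which takes values in $[0,1]$. For fixed $x$, the variable $W=h(e^{-t}x+\sqrt{1-e^{-2t}}X)$ has variance at most $2t$. Hence

$$0\le P_th(x)-w(x)^2\le\mathbb E\big[(\sqrt W-\sqrt{\mathbb EW})^2\big]\le\mathbb E|W-\mathbb EW|\le\sqrt{2t}. \tag{9}$$

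For (a), take $r=4$ and $t=C(\log n/n)^{2/3}$. For (b), take $r=2$ and $t=C\log n/n$. If $C$ is large enough, then (8) or Hermite truncation, respectively, provides $p\in\mathcal P_{\lfloor n/2\rfloor}$ with $\|p-w\|_r\le n^{-4}$. It follows that $\|p^2-w^2\|_{r/2}\le3n^{-4}$. Since $w^2-p^2\le2|w-p|$, we also have $\mathbb P(w^2-p^2>2/n)\le n^{-6}$.

By (7) and (9), the polynomial

$$u=p^2+\sigma+\sqrt{2t}+2/n$$

satisfies $\mathbb P(u<h)\le2n^{-6}\le\beta$ and $\|u-h\|_{r/2}\le C\sigma$.

Let $v=u+1/n+q$. Lemma B.1 gives $\mathbb P(v>y)\ge\mathbb P(h>y)$ for all $y\ge0$, and the same holds for $y<0$ because $v\ge0$. Therefore $y_*+v\succeq_{(1)}f$ and $\|y_*+v-f\|_{r/2}\le C\sigma$. The two choices of $t$ give the rates in (a) and (b). □

## Appendix C Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* We place the maximum of $f$ on a set that matches the moments of $X$. Moment matching is the standard obstruction to sandwiching; see [8].

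By Tchakaloff's theorem [17], there is a quadrature rule that is exact on $\mathcal P_n$ and has $N\le\binom{D+n}{D}$ distinct nodes with positive weights $w_i$. Around the $i$-th node, take a closed ball of probability $\epsilon w_i$, and let $A$ be the union of these balls. For small $\epsilon$, the balls are disjoint and have radii at most $1$.

As $\epsilon\to0$, we have $\mathbb E[v\mid A]\to\mathbb E[v]$ for each $v\in\mathcal P_n$. Since $\mathcal P_n$ is finite dimensional, we may fix $\epsilon$ so that

$$\mathbb E[v\mid A]\le\tfrac43\|v\|\qquad\forall\,v\in\mathcal P_n. \tag{10}$$

Let $f(x)=(1-\operatorname{dist}(x,A))_+$. Then $f\in\mathcal F_D$ and $\{f=1\}=A$. A ball of radius $2$ has probability at most $2^{D/2}/\Gamma(D/2+1)\le(4e/D)^{D/2}$, and $N\le(e(D+n)/D)^D$. Hence

$$\|f\|^2\le\big(9(D+n)D^{-3/2}\big)^D\le2^{-D}\le\tfrac1{16}.$$

Take $v\in\mathcal C\cap\mathcal P_n$. By convexity, $f+\lambda(v-f)\succeq_{\rm icx}f$ for $0<\lambda\le1$. Using the threshold $1-\lambda s$ with $s>0$ and dividing by $\lambda$, we obtain

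$$\mathbb E\Big[\Big(s+v-f-\frac{1-f}\lambda\Big)_+\Big]\ge s\,\mathbb P(A).$$

As $\lambda\to0$, dominated convergence gives $\mathbb E[\max\{v-1,-s\}\mathbb 1_A]\ge0$. Letting $s\to\infty$ gives $\mathbb E[v\mid A]\ge1$. By (10), $\|v\|\ge3/4$, and so $\|v-f\|\ge1/2$.

Finally, the least-squares approximation of $f$ has norm at most $1/4$. By (10), its mean on $A$ is at most $1/3$, which proves the last assertion. □

*Proof of Proposition 5.2.* Here constants may depend on $r$. The function $b(x)=e^{-x_1^2/2}$ has Hermite components with $\|b_{[j]}\|^2\le2^{-j}$. Also $\|f_n-b\|\le w^{5/2}=n^{-r/2}$. These two facts give the bound on $\omega_r$.

On $\{|x_1|\le w\}$ we have $f_n\ge1+w^2/2$, so $\mathbb E[(f_n-1)_+]\ge cw^3$.

Let $v\in\mathcal P_n$ satisfy $v\succeq_{\rm icx}f_n$. Put $z=v-b$ and $\epsilon=\|z\|+n^{-r/2}$. Then

$$\|\nabla z\|^2\le n\|z\|^2+\sum_{j>n}j2^{-j}\le Cn\epsilon^2.$$

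Let $Z(x_2,\dots,x_D)=\max_{|x_1|\le1}|z(x)|$. Applying the fundamental theorem of calculus to $z^2$ in the variable $x_1$ gives

$$\mathbb E[Z^2]\le C\big(\|z\|^2+\|z\|\,\|\partial_1z\|\big)\le C\sqrt n\,\epsilon^2.$$

We have $1-b\ge\min\{x_1^2,1\}/3$. Thus $(v-1)_+\le(Z-x_1^2/3)_+$ when $|x_1|\le1$, and $(v-1)_+\le(z-1/3)_+\le z^2$ otherwise. Integrating in $x_1$ first, we find

$$cw^3\le\mathbb E[(v-1)_+]\le C\,\mathbb E[Z^{3/2}]+\|z\|^2\le Cn^{3/8}\epsilon^{3/2}+\epsilon^2.$$

It follows that $\epsilon\ge cw^2n^{-1/4}=cn^{-2r/5-1/4}$. Since $\|v-f_n\|\ge\epsilon-2n^{-r/2}$ and $r/2>2r/5+1/4$, the claim holds for large $n$. □
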